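# Information-geometric inference of causal directions for non-deterministic relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information Geometric Causal Inference rests on a theorem of Janzing et al. about bijections $Y=f(X)$: if the density of $X$ is uncorrelated with the log slope of a non-trivial $f$, then the density of $Y$ is positively correlated with the log slope of $f^{-1}$. We extend this theorem to noisy and non-invertible relations on general spaces. Each conditional is assigned a slope, which is the usual one for bijections, and the forward and backward covariances then satisfy an exact identity. Forward orthogonality forces a backward violation of definite sign whenever the relation fails Hall's condition for the reference distributions. This is exactly the case in which a violation can be bounded away from zero under all reweightings of the noise. We derive an inference method with a non-asymptotic error bound and show that, for finite ranges and Dirichlet inputs, no method has a better error exponent. A second identity covers unbounded noise below an explicit threshold.

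*Keywords:* non-deterministic causal relations, orthogonality in information space, Hall's condition, cause-effect pairs

## 1. Introduction

Deciding between $X\to Y$ and $Y\to X$ from the joint distribution alone requires an assumption that treats cause and effect differently. One option is to restrict the mechanism, as additive noise models [3] and post-nonlinear models [4] do. Another is to assume that the distribution of the cause is unrelated to the mechanism.

Information Geometric Causal Inference (IGCI) [1, 2] takes the second route. It postulates that the input density is uncorrelated with a *structure function*, a function of $x$ computed from $P_{Y|X}$. The main result of [1], its Theorem 3, states that for a non-trivial bijection this condition implies a violation of the backward condition with known sign. Appendix A of [1] goes beyond bijections. It gives a positive result for finite many-to-one maps, a heuristic calculation for small additive noise, and examples where the violation takes either sign. The authors suspect a common principle and leave a general theorem and method open.

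[5] gives further justifications of IGCI but keeps to the noiseless case. Related forward-backward inequalities are known for linear maps [6] and linear filters [7]. [8] compares regression errors in the limit of small noise, and [9] proves guarantees for a related score on restricted classes of mechanisms. [10] infers the direction from the set of possible pairs $(x,y)$, using uniform conditionals on that set, and connects this to IGCI. To our knowledge, no version of the backward violation theorem for general conditionals has been available.

This article provides one. The two conditionals have the same null sets, and these determine a pair of slopes that behave like $f'$ and $(f^{-1})'$. The slopes are a version of a known object. It occurs as the lexicographically optimal base of [11], the least favorable density of [12], the limit of Sinkhorn's algorithm on non-scalable matrices [13], and the density decomposition of finite [14] and measurable [15] bipartite relations. We prove the properties we need and claim no novelty for them. Our contribution is the causal theory in Fig. 1.

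| Section | Contents | Main reference |
|---|---|---|
| 3 | Slopes of an arbitrary relation | Definition 2, Lemma 2 |
| 4.1 | Backward violation for arbitrary relations | Theorems 1, 2 |
| | Sharpness of the hypothesis | Theorem 3 |
| 4.2, 4.3 | Inference method with optimal error exponent | Theorem 4 |
| 4.4 | Backward violation for unbounded noise | Theorem 5 |
| Appendices | Lower bound; a relation that is orthogonal in both directions | Theorem 4 (II), Example 2 |

Figure 1: Overview of the results

Theorems 1 and 2 can be read directly after the two definitions and Lemma 2.

## 2. A first look at large noise

The ranges $D_X,D_Y$ are standard Borel spaces with fixed reference probability distributions $U_X,U_Y$. We write $P$ for the joint distribution and assume that its marginals have strictly positive densities $p=dP_X/dU_X$ and $q=dP_Y/dU_Y$. No joint density is required. As in [1], $\overrightarrow P_Y$ is the output of $P_{Y|X}$ for the input $U_X$, and $\overleftarrow P_X$ is the output of $P_{X|Y}$ for the input $U_Y$. We abbreviate

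$$\mathrm{Cov}_X(h):=\mathrm{Cov}_{U_X}(h,p)=\int h\,dP_X-\int h\,dU_X,$$

and define $\mathrm{Cov}_Y$ likewise. Relative entropy is denoted by $D$, and $J(Q,R):=D(Q\|R)+D(R\|Q)$. With $\|Q-R\|:=\sup_A|Q(A)-R(A)|$, Pinsker's inequality reads $D(Q\|R)\ge2\|Q-R\|^2$.

Consider uniform references on $[0,1]$ and

$$Y=X^2E,\qquad E\text{ uniform on }[0,1]\text{ and independent of }X.\tag{1}$$

Assume that $p$ is uncorrelated with $\log 2x$, the log slope of the upper boundary $y=x^2$. This means $\mathbb E\log X=-1$. By convexity, $D(P_Y\|U_Y)\le-2\,\mathbb E\log X=2$. In contrast, $D(P_X\|U_X)$ becomes arbitrarily large when $P_X$ has a narrow peak near $1/e$. Entropy-based IGCI, which takes the variable closer to its reference as the cause, then gives the wrong answer.

The asymmetry of the covariances survives. The inverse of the boundary has slope $1/(2\sqrt y)$, and

$$\mathrm{Cov}_Y\Big(\log\frac1{2\sqrt y}\Big)=-\frac12(\mathbb E\log Y+1)=1$$

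for every such input. The next section finds the functions that play the role of these two slopes in general.

## 3. Structure functions for arbitrary relations

### 3.1. What the two conditionals share

Since $P=p\cdot U_XP_{Y|X}=q\cdot U_YP_{X|Y}$, the distributions $P$, $U_XP_{Y|X}$ and $U_YP_{X|Y}$ have the same null sets. Anything computed from these null sets and the references is therefore a property of $P_{Y|X}$ alone, and also of $P_{X|Y}$ alone.

**Definition 1 (mismatch).**
*For measurable $A\subseteq D_X$ and $B\subseteq D_Y$, write $A\Rightarrow B$ if $P(X\in A,\,Y\notin B)=0$. The mismatch of the relation is*

$$\delta:=\sup\{U_X(A)-U_Y(B):A\Rightarrow B\}.$$

Passing to complements shows that $\delta$ is unchanged when $X$ and $Y$ are exchanged. The equation $\delta=0$ is Hall's condition, familiar from the existence theory of couplings [17]. For $Y=f(X)$ we have $\delta=\|\overrightarrow P_Y-U_Y\|$ (Lemmas 2 and 3), so $\delta>0$ is then the non-triviality assumption of [1]. It persists under bounded noise, which may depend on $X$ in any way.

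**Lemma 1 (bounded noise).**
*Let $D_Y$ be Polish with metric $d$, and let the image of $U_X$ under a measurable $f$ differ from $U_Y$. There is an $\epsilon>0$ such that $d(Y,f(X))\le\epsilon$ almost surely implies $\delta>0$. For uniform references and non-decreasing $f:[0,1]\to[0,1]$, any bound $|Y-f(X)|\le\epsilon$ implies*

$$\delta\ge\sup_x|f(x)-x|-\epsilon.$$

Proof: By inner regularity, some closed set $F$ has $U_X(f^{-1}(F))>U_Y(F)$. Its closed $\epsilon$-neighborhood satisfies $f^{-1}(F)\Rightarrow F^\epsilon$, and $U_Y(F^\epsilon)\to U_Y(F)$ as $\epsilon\to0$. For the second claim use $[0,x]\Rightarrow[0,f(x)+\epsilon]$ and $[x,1]\Rightarrow[f(x)-\epsilon,1]$, with both target sets intersected with $[0,1]$. □

### 3.2. Slopes of a relation

**Definition 2 (slopes).**
*A pair of measurable functions $a:D_X\to[0,\infty)$, $b:D_Y\to[0,\infty)$ is admissible if $a(X)b(Y)\ge1$ almost surely. The forward slope $s$ and the backward slope $t$ form the admissible pair that minimizes*

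$$\int\sqrt a\,dU_X+\int\sqrt b\,dU_Y.\tag{2}$$

*We put $\overleftarrow R_X:=s\,U_X$ and $\overrightarrow R_Y:=t\,U_Y$.*

Problem (2) has the form of a dual entropy-transport problem [16]. It involves $P$ only through its null sets, so $s$ is a structure function of $P_{Y|X}$ and $t$ is one of $P_{X|Y}$.

**Lemma 2 (substitution rule).**
*The slopes exist, are unique almost everywhere, and are strictly positive probability densities. For every measurable $\chi\ge0$ and all $A\Rightarrow B$,*

$$\int_A\chi(s)\,dU_X\le\int_B t\,\chi(1/t)\,dU_Y,\tag{3}$$

$$\int\chi(s)\,dU_X=\int t\,\chi(1/t)\,dU_Y.\tag{4}$$

*Moreover, $\delta=\|\overrightarrow R_Y-U_Y\|=\|\overleftarrow R_X-U_X\|$.*

Proof: For admissible $(a,b)$ with finite objective, the pairs $(a^{1/4},b^{1/4})$ form a subset of $L^2(U_X)\oplus L^2(U_Y)$ that contains $(1,1)$. It is convex because $\{(z,z')\in\mathbb R_+^2:zz'\ge1\}$ is convex. It is closed because $L^2$-convergent sequences have subsequences that converge almost everywhere. The objective is the squared norm, so there is a unique minimizer. Since $s,t$ are finite, the constraint makes them positive almost everywhere.

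Put $\xi=\log s$ and $\eta=-\log t$, so that $\xi(X)\ge\eta(Y)$. Let $\psi\ge0$ be bounded and Lipschitz. Take $\epsilon>0$ so small that $z\mapsto z-\epsilon\psi(z)$ is increasing, and define

$$\xi_\epsilon=\xi-\epsilon1_A\psi(\xi),\qquad\eta_\epsilon=\eta-\epsilon1_B\psi(\eta).$$

If $X\in A$, then $Y\in B$ almost surely, and monotonicity gives $\xi_\epsilon(X)\ge\eta_\epsilon(Y)$. If $X\notin A$, then $\xi_\epsilon(X)=\xi(X)\ge\eta(Y)\ge\eta_\epsilon(Y)$. Thus $(e^{\xi_\epsilon},e^{-\eta_\epsilon})$ is admissible, and the right derivative of (2) at $\epsilon=0$ is non-negative. By dominated convergence,

$$\int_A\sqrt s\,\psi(\xi)\,dU_X\le\int_B\sqrt t\,\psi(\eta)\,dU_Y.$$

Each side integrates $\psi$ against a finite Borel measure on $\mathbb R$. The inequality therefore extends to indicators of closed sets, by regularity to Borel sets, and then to all measurable $\psi\ge0$. The choice $\psi(z)=e^{-z/2}\chi(e^z)$ gives (3). For $A=D_X$ and $B=D_Y$, small negative $\epsilon$ is also allowed, which gives (4). Taking $\chi=1$ and $\chi(z)=z$ in (4) shows that $t$ and $s$ integrate to one.

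For $A\Rightarrow B$, (3) yields

$$U_X(A)-U_Y(B)\le\overrightarrow R_Y(B)-U_Y(B)\le\|\overrightarrow R_Y-U_Y\|.$$

The sets $A=\{s<1\}$ and $B=\{t>1\}$ satisfy $A\Rightarrow B$. They give equality in both steps, by (4) with $\chi=1_{(0,1)}$. The formula with $\overleftarrow R_X$ follows by symmetry. □

Equation (4) extends to signed $\chi$ by treating positive and negative parts separately. It gives $D(U_X\|\overleftarrow R_X)=D(\overrightarrow R_Y\|U_Y)$ and $D(\overleftarrow R_X\|U_X)=D(U_Y\|\overrightarrow R_Y)$. With Pinsker's inequality,

$$\Delta:=J(\overleftarrow R_X,U_X)=J(\overrightarrow R_Y,U_Y)\ge4\delta^2.\tag{5}$$

**Lemma 3 (slopes of deterministic relations).**
*If $Y=f(X)$, then $\overrightarrow R_Y=\overrightarrow P_Y$ and $s=1/(t\circ f)$. If $f$ is bijective, then also $\overleftarrow R_X=\overleftarrow P_X$.*

Proof: $\overrightarrow P_Y$ has the same null sets as $P_Y$, so it has a density $w>0$ with respect to $U_Y$. An admissible pair satisfies $a\ge1/(b\circ f)$. Hence (2) is at least

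$$\int\big(w/\sqrt b+\sqrt b\big)\,dU_Y\ge2\int\sqrt w\,dU_Y,$$

with equality for $b=w$ and $a=1/(w\circ f)$. For a bijection, apply this to $f^{-1}$ as well. □

For an increasing diffeomorphism of $[0,1]$ with uniform references, this gives $s=f'$ and $t=(f^{-1})'$. For a surjection between finite sets with uniform references, $t(y)$ is proportional to the number of pre-images of $y$.

**Example 1 (multiplicative noise).**
In model (1), $s(x)=2x$ and $t(y)=1/(2\sqrt y)$. This pair is admissible because $s(X)t(Y)=E^{-1/2}$, and its objective is $2\int_0^1\sqrt{2x}\,dx$. By Fubini's theorem, any admissible pair satisfies, for almost every $c\in(0,1)$, the inequality $a(x)b(cx^2)\ge1$ for almost every $x$. Its objective is thus at least

$$\int_0^1\Big(\sqrt{a(x)}+2cx\sqrt{b(cx^2)}\Big)dx\ge2\int_0^1\sqrt{2cx}\,dx.$$

Letting $c\to1$ proves optimality.

The next lemma shows that $\overrightarrow R_Y$ can be approached by feeding the relation with $U_X$ and reweighting the noise.

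**Lemma 4 (reachable outputs).**
*Let $\mathcal Q$ be the set of marginals $Q_Y$ of distributions $Q\ll P$ with $Q_X=U_X$. Then $\overrightarrow R_Y$ lies in the closure of $\mathcal Q$ in total variation.*

Proof: The densities of the members of $\mathcal Q$ form a non-empty convex subset of $L^1(U_Y)$. If $t$ is outside its closure, the Hahn–Banach theorem gives a bounded measurable $k$ with

$$\int k\,d\overrightarrow R_Y<\inf_{\mathcal Q}\int k\,dQ_Y.$$

Let $k_*(x)$ be the essential infimum of $k$ under $P_{Y|x}$. It is measurable because $\{k_*<z\}=\{x:P_{Y|x}(k<z)>0\}$. Draw $x$ from $U_X$, and draw $y$ from $P_{Y|x}$ conditioned on $k<k_*(x)+\epsilon$. Letting $\epsilon\to0$ shows that the infimum is at most $\int k_*\,dU_X$.

On the other hand, $\{k_*>z\}\Rightarrow\{k>z\}$, so (3) gives $U_X(k_*>z)\le\overrightarrow R_Y(k>z)$ for every $z$. Hence $\int k_*\,dU_X\le\int k\,d\overrightarrow R_Y$, a contradiction. □

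### 3.3. Independence as orthogonality

We apply the general postulate of [1] to the structure function $\log s$.

**Postulate 1 (uncorrelatedness of input and slope).**
*If $X$ causes $Y$, then approximately*

$$\mathrm{Cov}_X(\log s)=0.\tag{6}$$

Since $D(P_X\|\overleftarrow R_X)=D(P_X\|U_X)-\mathbb E\log s(X)$, condition (6) is, for finite terms, the Pythagorean relation

$$D(P_X\|\overleftarrow R_X)=D(P_X\|U_X)+D(U_X\|\overleftarrow R_X).\tag{7}$$

For $Y=f(X)$, Lemma 3 shows that $-\log s$ is the structure function $h_3$ of [1]. For noisy relations the two functions differ in general.

## 4. Non-deterministic relations

### 4.1. Identifiability results

**Theorem 1 (forward-backward identity).**
*Let $\varphi:\mathbb R\to\mathbb R$ be odd and non-decreasing, and put $h=\varphi(\log s)$ and $g=\varphi(\log t)$. Assume that $h$ is integrable under $U_X$ and $P_X$, and $g$ under $U_Y$ and $P_Y$. Then*

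$$\mathrm{Cov}_X(h)+\mathrm{Cov}_Y(g)=\int(s-1)\,\varphi(\log s)\,dU_X+\mathbb E\big[h(X)+g(Y)\big].\tag{8}$$

*Both integrands on the right are non-negative. The first term equals $\Delta$ for $\varphi(z)=z$, and it equals $\delta$ for $\varphi=\frac12\operatorname{sign}$.*

Proof: Equation (4) with $\chi(z)=z\varphi(\log z)$ gives $\int sh\,dU_X=-\int g\,dU_Y$. Therefore

$$-\int h\,dU_X-\int g\,dU_Y=\int(s-1)h\,dU_X,$$

and adding $\mathbb E[h(X)+g(Y)]$ gives (8). The factors $s-1$ and $\varphi(\log s)$ never have opposite signs. Admissibility gives $\log s(X)\ge-\log t(Y)$, and hence $h(X)\ge-g(Y)$. Finally, $\int(s-1)\log s\,dU_X=\Delta$, and $\frac12\int|s-1|\,dU_X=\delta$ by Lemma 2. □

For bounded $\varphi$ the integrability assumption always holds. For $\varphi(z)=z$ we obtain our main result.

**Theorem 2 (backward violation for arbitrary relations).**
*Let $\delta>0$. Assume that $\log s$ and $\log t$ are integrable as in Theorem 1, and that $D(P_X\|U_X)$ and $D(P_Y\|U_Y)$ are finite. Put $N:=\mathbb E\log[s(X)t(Y)]\ge0$. If (6) holds, then*

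$$\mathrm{Cov}_Y(\log t)=\Delta+N\ \ge\ 4\delta^2>0,\tag{9}$$

$$D(P_Y\|U_Y)+D(U_Y\|\overrightarrow R_Y)=D(P_Y\|\overrightarrow R_Y)+\Delta+N,\tag{10}$$

$$D(P_X\|\overleftarrow R_X)+D(\overleftarrow R_X\|U_X)=D(P_X\|U_X)+\Delta,\tag{11}$$

$$\mathbb E\log s(X)<0<\mathbb E\log t(Y).\tag{12}$$

Proof: Equation (9) follows from (8), (6) and (5). It is equivalent to (10), because $D(P_Y\|U_Y)-D(P_Y\|\overrightarrow R_Y)=\mathbb E\log t(Y)$ and $D(U_Y\|\overrightarrow R_Y)=-\int\log t\,dU_Y$. Adding $D(\overleftarrow R_X\|U_X)$ to (7) gives (11). By (6), $\mathbb E\log s(X)=-D(U_X\|\overleftarrow R_X)<0$, and then $\mathbb E\log t(Y)=N-\mathbb E\log s(X)>0$. □

For bijections, Lemma 3 gives $N=0$, and (11), (9), (10) become inequalities (17), (18), (19) of [1, Theorem 3]. Its other two inequalities restate (17) through the invariance of relative entropy under bijections. For finite many-to-one maps, (8) with $\varphi(z)=z$ is [1, Lemma 10]. Inequality (12) extends slope-based IGCI to noisy relations. In Example 1, $\Delta=N=1/2$, so the noise doubles the violation.

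Exact orthogonality is not needed: by (8), the backward covariance exceeds the forward one whenever the latter is below $\Delta/2$. The input density may also have zeros if the slopes are computed from $U_XP_{Y|X}$, since $s(X)t(Y)\ge1$ then still holds.

We next show that no other structure functions guarantee more. Let $[P]$ be the class of joint distributions with the same null sets as $P$.

**Theorem 3 (the mismatch is the best guaranteed violation).**
*Assign to each $Q\in[P]$, in any way, measurable functions $h_Q$ on $D_X$ and $g_Q$ on $D_Y$ with values in $[-\frac12,\frac12]$. With covariances computed for $Q$,*

$$\inf\big\{|\mathrm{Cov}_Y(g_Q)|:\ Q\in[P],\ \mathrm{Cov}_X(h_Q)=0\big\}\le\delta.$$

*This remains true under any number of forward uncorrelatedness conditions. Equality holds for $h_Q=\frac12\operatorname{sign}\log s$ and $g_Q=\frac12\operatorname{sign}\log t$.*

Proof: For $\epsilon\in(0,1)$, Lemma 4 gives $Q'\ll P$ with $Q'_X=U_X$ and $\|Q'_Y-\overrightarrow R_Y\|\le\epsilon$. Then $Q=(1-\epsilon)Q'+\epsilon\,U_XP_{Y|X}$ belongs to $[P]$. Every forward covariance vanishes because $Q_X=U_X$, while $|\mathrm{Cov}_Y(g_Q)|\le\|Q_Y-U_Y\|\le\delta+2\epsilon$. Equality follows from Theorem 1, since all members of $[P]$ have the same slopes. □

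### 4.2. Inference method (general form)

Bounded functions of the slopes allow an error bound that holds for every mechanism. For $\lambda\in(0,1)$ define the densities

$$u=\lambda+(1-\lambda)s,\qquad v=1-\lambda+\lambda t,$$

and put $\gamma_X(\lambda)=D(U_X\|uU_X)$ and $\gamma_Y(\lambda)=D(U_Y\|vU_Y)$. These are convex in $\lambda$. Pinsker's inequality and the bounds $u\ge\lambda$, $v\ge1-\lambda$ give

$$2(1-\lambda)^2\delta^2\le\gamma_X(\lambda)\le-\log\lambda,\qquad2\lambda^2\delta^2\le\gamma_Y(\lambda)\le-\log(1-\lambda).$$

For $\delta>0$, both functions are therefore continuous, $\gamma_X$ strictly decreases to zero, and $\gamma_Y$ strictly increases from zero. We fix the unique $\lambda$ at which they agree and call the common value $\gamma$. It satisfies $\gamma\ge\delta^2/2$. For $\delta=0$ we set $\lambda=1/2$ and $\gamma=0$.

**IGCI for arbitrary relations:**
*Compute*

$$C_{X\to Y}:=\mathbb E\frac1{v(Y)}-\mathbb E\frac1{u(X)}.\tag{13}$$

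*A negative value is read as $X\to Y$, and a positive value as $Y\to X$.*

To assess this rule we use a version of the random input model that [1, Section 3.2] sketches without analysis. Partition $D_X$ into cells $I_1,\dots,I_n$ of positive reference measure. Draw independent Gamma variables $G_j$ with shape $\theta U_X(I_j)$ and scale one, and set

$$P_X=\sum_jG_j\,U_X(\cdot\,|I_j)\Big/\sum_jG_j.\tag{14}$$

The cell probabilities are then Dirichlet distributed. For example, $\theta=n$ corresponds to $n$ equal cells with exponential weights. The mechanism is any fixed conditional for which $\overrightarrow P_Y$ and $U_Y$ have the same null sets. The slopes and $\gamma$ do not depend on the draw. The model for $Y\to X$ is defined symmetrically, with the same $\theta$.

**Theorem 4 (optimal confidence).**

*(I) For either causal direction, every mechanism, every partition and every $\theta>0$, rule (13) returns the true direction with probability at least*

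$$1-e^{-\theta\gamma}\ \ge\ 1-e^{-\theta\delta^2/2}.$$

*(II) Let $D_X,D_Y$ be finite with strictly positive references, and let the cells be single points. Fix a support $\Sigma\subseteq D_X\times D_Y$ that projects onto both ranges. Let $\mathrm{err}_\theta$ be the minimax error probability of randomized rules that observe $P$, where the worst case is over both directions and all mechanisms with support $\Sigma$. Then*

$$\lim_{\theta\to\infty}-\frac1\theta\log\mathrm{err}_\theta=\gamma.$$

*If some distribution with support exactly $\Sigma$ has marginals $U_X$ and $U_Y$, then $\mathrm{err}_\theta=1/2$ for all $\theta$.*

Proof: By symmetry, assume $X\to Y$. From $t(Y)\ge1/s(X)$ we obtain

$$\frac\lambda{u(X)}+\frac{1-\lambda}{v(Y)}\le\frac{\lambda}{u(X)}+\frac{(1-\lambda)s(X)}{u(X)}=1.$$

Thus $\int u^{-1}dP_X>1$ implies $\int v^{-1}dP_Y<1$, and the decision is correct. Let $z_j>0$ be the mean of $1/u$ under $U_X(\cdot\,|I_j)$. An error or a tie requires $\sum_j(1-z_j)G_j\ge0$. By Markov's inequality, this has probability at most

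$$\prod_j\mathbb E\,e^{(1-z_j)G_j}=\prod_jz_j^{-\theta U_X(I_j)}\le\exp\Big(\theta\int\log u\,dU_X\Big)=e^{-\theta\gamma},$$

where we applied Jensen's inequality on each cell. This proves (I) and gives $\mathrm{err}_\theta\le e^{-\theta\gamma}$. The rest of (II) is proved in Appendix A. □

The Chernoff step is standard for Dirichlet weighted sums; see [18] for refined bounds of this type.

### 4.3. Inference method (explicit form for binned data)

Fix finitely many bins of positive reference measure in each range. Given $m$ i.i.d. observations, proceed as follows.

1. Record the occupied pairs of bins. Make no decision if a bin of $X$ or $Y$ is empty.
2. Minimize (2) with one constraint per occupied pair. This is a finite convex program in $\sqrt a,\sqrt b$.
3. Find $\lambda$ and replace the expectations in (13) by sample means.

Let $\Sigma$, $\lambda$ and $C_{X\to Y}\neq0$ refer to the binned distribution, and let $p_{\min}$ be its smallest positive probability. The procedure returns the sign of $C_{X\to Y}$ except with probability at most

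$$|\Sigma|\,e^{-mp_{\min}}+\exp\big(-2m\lambda^2(1-\lambda)^2C_{X\to Y}^2\big).$$

The first term bounds the probability of missing a point of $\Sigma$. If none is missed, the binned slopes are recovered exactly. The second term is Hoeffding's bound for the sample mean of $1/v(Y)-1/u(X)$, whose range has length at most $1/(\lambda(1-\lambda))$.

Theorem 4 (I) applies to the binned score with the binned value of $\gamma$. Indeed, its proof only requires that the slopes are admissible densities that do not depend on the draw (14).

### 4.4. Unbounded noise

If $P$ has the same null sets as $U_XU_Y$, then $\delta=0$. Theorem 3 and Appendix B show that a condition on the size of the noise is then unavoidable. We obtain one from a second pair of structure functions.

Call such a $P$ *scalable* if

$$dP=e^{\alpha(x)+\beta(y)}\,d\Pi$$

for a distribution $\Pi$ with marginals $U_X,U_Y$, where $\alpha$ and $\log p$ are integrable under $U_X$ and $P_X$, and $\beta$ and $\log q$ under $U_Y$ and $P_Y$. If $dP/d(U_XU_Y)$ is bounded away from zero and infinity, such a representation exists with bounded $\alpha,\beta$ [20], so $P$ is scalable. Put

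$$h:=\alpha-\log p,\qquad g:=\beta-\log q.$$

**Theorem 5 (backward violation for unbounded noise).**
*Let $P$ be scalable. Up to additive constants, $h$ is determined by $P_{Y|X}$ and $g$ by $P_{X|Y}$, and*

$$\mathrm{Cov}_X(h)+\mathrm{Cov}_Y(g)=J(P,\Pi)-J(P_X,U_X)-J(P_Y,U_Y).\tag{15}$$

*Let $D_Y$ be Polish with metric $d$, and suppose that $\mathbb E[e^{d(Y,f(X))^2/\sigma^2}\,|\,X]\le2$ for a measurable $f$. Let $W$ be the quadratic Wasserstein distance between $U_Y$ and the image of $U_X$ under $f$. Then $\mathrm{Cov}_X(h)=0$ implies*

$$\mathrm{Cov}_Y(g)\ge\frac{W^2}{\sigma^2}-\log2-D(P_X\|U_X)-D(U_Y\|P_Y).\tag{16}$$

Proof: We have $U_XP_{Y|X}=e^{h+\beta}\Pi$. Suppose that also $U_XP_{Y|X}=e^{h'+\beta'}\Pi'$, where $\Pi'$ has marginals $U_X,U_Y$ and $h',\beta'$ are integrable under them. Then $\log(d\Pi/d\Pi')=(h'-h)(x)+(\beta'-\beta)(y)$ has the same integral under $\Pi$ and $\Pi'$. Hence $J(\Pi,\Pi')=0$, so this sum vanishes $U_XU_Y$-almost everywhere and $h'-h$ is constant. The argument for $g$ is symmetric.

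Next, $J(P,\Pi)=\mathrm{Cov}_X(\alpha)+\mathrm{Cov}_Y(\beta)$. Subtracting $\mathrm{Cov}_X(\log p)=J(P_X,U_X)$ and $\mathrm{Cov}_Y(\log q)=J(P_Y,U_Y)$ gives (15).

Put $\kappa=D(\Pi\|U_XP_{Y|X})$. The chain rule gives $D(\Pi\|P)=D(U_X\|P_X)+\kappa$, and marginalization gives $D(P\|\Pi)\ge D(P_Y\|U_Y)$. Thus (15) is at least $\kappa-D(P_X\|U_X)-D(U_Y\|P_Y)$. With $Z=d(y,f(x))^2/\sigma^2$, the variational inequality for relative entropy yields

$$\kappa\ge\int Z\,d\Pi-\log\int e^Z\,d(U_XP_{Y|X})\ge\frac{W^2}{\sigma^2}-\log2.$$

The last step uses that $(f(x),y)$, under $\Pi$, couples the image of $U_X$ with $U_Y$. □

Here $W>0$ is exactly the non-triviality assumption of [1], and $f$ need not be injective or smooth. For example, take uniform references on a circle, bounded $\log p$, and $Y=f(X)+E$, where $E$ is independent $\mathcal N(0,\tau^2)$ noise wrapped around the circle. Then $P$ is scalable and $\sigma^2=8\tau^2/3$ is allowed. Convolution fixes $U_Y$, so $D(U_Y\|P_Y)\le D(U_Y\|P_{f(X)})$. Forward orthogonality therefore forces a positive backward covariance whenever

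$$\tau^2<\frac{3W^2}{8\,\big[\log2+D(P_X\|U_X)+D(U_Y\|P_{f(X)})\big]}.$$

### 4.5. Discussion

The backward violation found in [1] needs neither determinism nor invertibility. It follows from the inequality $s(X)t(Y)\ge1$ and the substitution rule (4), and every relation has slopes with these properties. Comparing the marginal entropies, which is equivalent to comparing mean log slopes for bijections, does not extend in the same way, as model (1) shows.

We have worked with fixed references and have not treated the reference manifolds of [1]. The slopes depend on null sets, so the estimator of Subsection 4.3 is sensitive to outliers, and we have not tested it on real data. The bounds in Theorems 3 and 4 are optimal in the stated senses, whereas the threshold in (16) is only shown to be sufficient.

## Appendix A. Lower bound on the error of any inference rule

We complete the proof of Theorem 4 (II), using a classical property of Dirichlet distributions (see [19]). If $\pi$ has support $\Sigma$ and $P\sim\mathrm{Dir}(\theta\pi)$, then $P_X\sim\mathrm{Dir}(\theta\pi_X)$ is independent of $P_{Y|X}$. The reason is that a sum of independent Gamma variables of equal scale is independent of their proportions. So $\mathrm{Dir}(\theta\pi)$ is a mixture of forward models if $\pi_X=U_X$, and likewise a mixture of backward models if $\pi_Y=U_Y$.

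If one $\pi$ with support $\Sigma$ has both marginals, the two mixtures coincide. Every rule then has worst-case error at least $1/2$, and a coin flip attains this. This case includes $|\Sigma|=1$, so assume $|\Sigma|\ge2$ from now on.

Fix any $P$ with support $\Sigma$. The set $\mathcal Q$ of Lemma 4 is compact, so there is a $\pi\ll P$ with $\pi_X=U_X$ and $\pi_Y=\overrightarrow R_Y$. By (4),

$$\int\log(st)\,d\pi=\int\log s\,dU_X+\int t\log t\,dU_Y=0.$$

Since $st\ge1$ on $\Sigma$, we have $st=1$ on the support of $\pi$. Hence $\pi':=s\pi=\pi/t$ is a distribution with $\pi'_Y=U_Y$. The mixture $\mu:=\lambda\pi+(1-\lambda)\pi'$ equals both $u\pi$ and $v\pi'$, so

$$D(\pi\|\mu)=D(\pi'\|\mu)=\gamma.$$

To obtain support exactly $\Sigma$, let $\epsilon\in(0,1)$ and put

$$\pi_\epsilon=(1-\epsilon)\pi+\epsilon\,U_XP_{Y|X},\qquad\pi'_\epsilon=(1-\epsilon)\pi'+\epsilon\,U_YP_{X|Y},\qquad\mu_\epsilon=\lambda\pi_\epsilon+(1-\lambda)\pi'_\epsilon.$$

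Let $c=-\log\min(\lambda,1-\lambda)$. By joint convexity, $D(\pi_\epsilon\|\mu_\epsilon)$ and $D(\pi'_\epsilon\|\mu_\epsilon)$ are at most $\gamma+c\epsilon$. Choose a compact ball $V$ around $\mu_\epsilon$, inside the open simplex over $\Sigma$, on which $D(\pi_\epsilon\|\cdot)$ and $D(\pi'_\epsilon\|\cdot)$ are at most $\gamma+2c\epsilon$.

Let $w$ and $w'$ be the densities of $\mathrm{Dir}(\theta\pi_\epsilon)$ and $\mathrm{Dir}(\theta\pi'_\epsilon)$. Stirling's formula gives, uniformly for $Q\in V$,

$$\log w(Q)=-\theta D(\pi_\epsilon\|Q)+O(\log\theta),$$

and likewise for $w'$. These are mixtures of forward and backward models, respectively. The errors of any rule under the two mixtures add up to at least $\int\min(w,w')$. Therefore

$$2\,\mathrm{err}_\theta\ge\mathrm{vol}(V)\,e^{-\theta(\gamma+2c\epsilon)-O(\log\theta)}.$$

Letting $\theta\to\infty$ and then $\epsilon\to0$ finishes the proof. □

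## Appendix B. A relation that is orthogonal in both directions

For bijections, $\delta>0$ is equivalent to $\overrightarrow P_Y\ne U_Y$. For noisy relations the second condition is weaker. It does not suffice for a backward violation, even if we allow every structure function that is computed without reference to the labels of the values.

**Example 2 (no violation for any label-free structure function).**
Take uniform references on $\{1,2,3\}$ and, with rows indexed by $x$,

$$P=\frac1{36}\begin{pmatrix}10&4&2\\1&10&1\\1&2&5\end{pmatrix}.$$

The rows of $P_{Y|X}$ are $(5,2,1)/8$, $(1,10,1)/12$ and $(1,2,5)/8$, so $\overrightarrow P_Y(2)=4/9\ne1/3$. This conditional is unchanged when the labels $1$ and $3$ are swapped in both ranges. Every structure function that commutes with relabeling thus has $h(1)=h(3)$. Since $P_X-U_X=(1,0,-1)/9$, it satisfies $\mathrm{Cov}_X(h)=0$.

Moreover, $P$ is unchanged when we exchange $X$ with $Y$ and swap the labels $1$ and $2$. All such backward covariances therefore vanish as well. This includes those of the three structure functions $h_1,h_2,h_3$ of [1].
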